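# Nearly Tight Variance-Dependent Regret Bounds for Contextual Bandits with a Strong Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $d$-dimensional linear contextual bandit, a strong adversary chooses the noise variance $\sigma_k^2$ of each round after seeing the decision set, and may use this power to help the learner. He and Gu (2025) showed that $d$ noiseless rounds then defeat the total-variance lower bound. We show that a variance-dependent lower bound nevertheless exists, and we determine it for every multiset of variances.

Up to logarithmic factors in $K$ and $1/\min_k\sigma_k$, the minimax regret over $K$ rounds is $d+K\varepsilon_*$, where $\varepsilon_*$ is defined by an explicit scheduling problem. Once $d$ exceeds a logarithmic threshold, $\varepsilon_*$ is within a factor of two of the root, capped at $1/2$, of

$$\sum_{k=1}^K\frac{\log\big(1+\varepsilon^2/(d\sigma_k^2)\big)}{\log\big(1/\varepsilon^2+1/(d\sigma_k^2)\big)}=d .$$

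This rate can differ polynomially from both the total-variance rate and the harmonic-mean rate. For fixed $m\ge d$, with $m$ rounds of noise level $\sigma$ and all other rounds of level one, the minimax regret is $\tilde\Theta\big(1+\min\{\sqrt K,\,K\sigma^{1-d/(m+1)}\}\big)$. If the zeros in the counterexample of He and Gu are replaced by any fixed inverse power of $K$, an $\Omega(d\sqrt{K\log K})$ lower bound holds for large $d$ and $K$.

## 1 Introduction

In a linear contextual bandit, the learner repeatedly chooses a feature vector from a decision set and observes a noisy linear reward. When round $k$ has noise variance $\sigma_k^2$, regret $\tilde O(d\sqrt\Lambda+d)$ is achievable, where $\Lambda=\sum_k\sigma_k^2$ (Zhou and Gu, 2022; Zhao et al., 2023).

He and Gu (2025) asked whether this rate is necessary for every variance sequence, including sequences generated by an adversary that cooperates with the learner. Their answer depends on the order of play. A *weak* adversary commits to $\sigma_k$ before the decision set is built.

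**Theorem 1.1** (Theorems 4.1 and 5.2, He and Gu 2025). *For a prefixed variance sequence, or one generated by a weak adversary, every algorithm has an instance on which its regret is $\tilde\Omega(d\sqrt\Lambda)$, provided $\Lambda=\Omega(d^2)$.*

A *strong* adversary sees the decision set first.

**Theorem 1.2** (Theorem 5.4, He and Gu 2025). *For $K\ge 2d$, there are a strong adversary and an algorithm for which $\Lambda\ge K/2$ and the regret is at most $d$.*

He and Gu concluded that variance-dependent lower bounds are unavailable against a strong adversary. Theorem 1.2, however, only concerns the total variance, and its proof uses $d$ rounds with no noise at all.

A natural replacement for $\Lambda$ is the total precision $H=\sum_k\sigma_k^{-2}$. For a fixed decision set, Zhao et al. (2026) proved a simple-regret lower bound of order $d/\sqrt H$. Their upper bound has the same form after the $\tilde O(d)$ smallest variances are discarded. The discarded rounds are exactly those on which Theorem 1.2 depends. This leaves the following question.

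> *What is the best variance-dependent lower bound that holds against a strong adversary?*

### 1.1 Our Contributions

We give the adversary an arbitrary multiset of $K$ noise levels, which it may spend in any adaptive order. For a target per-round regret $\varepsilon$, we define an integer $N_\varepsilon$, the *dimension cost* of the multiset.

If $N_\varepsilon\le d$, the environment can force regret close to $K\varepsilon$ (Theorem 4.1). If $N_\varepsilon>d$, the learner and adversary can guarantee regret $\tilde O(K\varepsilon+d)$ (Theorem 5.1). The two bounds characterize the minimax regret (Theorem 5.2). The remaining gap is $O(\log K)$ in every fixed dimension. In general it is polylogarithmic in $K$ and the inverse of the smallest noise level.

The characterization separates changing decision sets from fixed ones. Given $d$ rounds with noise level $1/K$, regret $O(d)$ is achievable on every fixed decision set. With changing decision sets, the regret is $\Omega(d\sqrt{K\log K})$ for large $d$ and $K$, however those rounds are placed (Corollary 4.2).

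The proofs have three ingredients.

- **Masking by a common offset.** The environment shifts all actions by one vector, part of which lies in a direction the learner already knows well. The shift changes no reward gap. The remaining uncertainty in that direction acts as extra noise when a precise measurement is taken.
- **A recursion for products of eigenvalues.** We track the product of the $j$ largest posterior variances for every $j$. Masking gives a lower recursion for these products, and a threshold policy gives the same recursion in the opposite direction.
- **A reduction to scheduling.** Paths through the recursion correspond to feasible schedules. An exchange argument shows that the adversary's best order is to spend its smallest variances first.

**Notation.** We write $[n]=\{1,\dots,n\}$, $[i,n]=\{i,\dots,n\}$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. The norm $\|\cdot\|$ is Euclidean, and logarithms are natural. The letters $c,C$ denote positive absolute constants. A tilde on $O$, $\Omega$ or $\Theta$ hides logarithmic factors.

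## 2 Related Work

**Heteroscedastic Linear Bandits.** The model goes back to Kirschner and Krause (2018). Jia et al. (2024) proved lower bounds for worst-case variance sequences with a given total. Their adversary works against the learner, whereas the adversary of He and Gu (2025), studied here, works with it. The harmonic-mean bounds of Zhao et al. (2026) concern simple regret on a fixed decision set, with variances that the learner does not control. Bhat et al. (2026) let the learner choose among noise sources in a multi-armed bandit.

**Lower Bounds for Linear Contextual Bandits.** Gaussian priors were used for linear bandit lower bounds by Rusmevichientong and Tsitsiklis (2010). Li et al. (2019) obtained an additional $\sqrt{\log K}$ factor by enlarging the features as the learner's estimate improves. The first term of our offset uses their idea. The masking term and the eigenvalue recursion handle unequal variances that are chosen after the decision set.

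**Selective Sampling and Scheduling.** Taking a measurement only when the elliptical uncertainty is large is standard (Strehl and Littman, 2007; Cesa-Bianchi et al., 2009). So is counting such rounds with a determinant (Abbasi-Yadkori et al., 2011; Kim et al., 2022). For a single small noise level, that count already yields the exponent $1-d/(m+1)$ on the upper-bound side. Quadratic exploration bonuses appear in Hung et al. (2021) and Oh and Lee (2026). The scheduling problem that defines $N_\varepsilon$ is a case of minimizing the number of late jobs (Moore, 1968).

## 3 Preliminaries

Let $d\ge2$. The unknown weight vector $\mu\in\mathbb R^d$ satisfies $\|\mu\|\le1$. The *history* consists of all earlier decision sets, noise levels, actions and rewards. Round $k\in[K]$ has three steps.

1. Using the history, the environment presents a nonempty compact subset $\mathcal D_k$ of the unit ball.
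2. Using the history and $\mathcal D_k$, but not $\mu$, the adversary announces $\sigma_k\in[0,1]$.
3. The learner picks $x_k\in\mathcal D_k$ and observes $r_k=\langle\mu,x_k\rangle+\xi_k$. The noise $\xi_k$ has conditional mean zero and conditional variance at most $\sigma_k^2$.

The regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{reg}_k,\qquad \mathrm{reg}_k=\max_{x\in\mathcal D_k}\langle\mu,x-x_k\rangle .$$

We call the learner and the adversary together a *team*, and allow them shared randomness. A *budget* $\boldsymbol\sigma$ is a multiset of levels $\sigma_{(1)}\le\dots\le\sigma_{(K)}$. Its minimax regret is

$$\mathcal R(\boldsymbol\sigma)=\inf_{\text{teams}}\ \sup_{\text{instances}}\ \mathbb E[\mathrm{Regret}(K)],$$

where a team must use each element of the budget exactly once.

**Remark 3.1.** A team can choose $(\sigma_k,x_k)$ jointly. Our lower bounds therefore also cover an adversary that assigns a separate level to each action, with $\sigma_k$ the level of the action played.

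For $\varepsilon\in(0,1/2]$, define

$$b=\log\frac1{\varepsilon^2}>1,\qquad \ell(\sigma)=\log\Big(1+\frac{\varepsilon^2}{d\sigma^2}\Big),\qquad \ell(0)=\infty .$$

We call $\ell(\sigma)$ the *load* of a round with level $\sigma$.

**Definition 3.2** (Dimension cost). A set $T\subseteq[n]$ is *feasible* for a list of loads $(\ell_1,\dots,\ell_n)$ if

$$\sum_{t\in[i,n]\setminus T}\ell_t\ \le\ b\,\big(1+|T\cap[i,n]|\big)\qquad\text{for all } i\in[n]. \tag{3.1}$$

For a budget, take $\ell_t=\ell(\sigma_{(t)})$ and define

$$N_\varepsilon=1+\min\{|T|:T\text{ is feasible}\},\qquad \Phi_\varepsilon=\sum_{t=1}^K\frac{\ell_t}{\ell_t+b},$$

where an infinite load contributes $1$ to $\Phi_\varepsilon$. Both quantities are nondecreasing in $\varepsilon$. With $\sup\emptyset=0$, let

$$\varepsilon_*=\sup\{\varepsilon\le1/2:N_\varepsilon\le d\},\qquad \bar\varepsilon=\sup\{\varepsilon\le 1/2:\Phi_\varepsilon\le d\}.$$

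Informally, each direction can absorb load $b$ before its variance falls from $1$ to $\varepsilon^2$. The rounds in $T$ are masked: their load is waived, at the price of one more dimension each.

**Lemma 3.3.** *For every budget and every $\varepsilon\in(0,1/2]$:*

(a) *Every prefix of every ordering of the loads has a feasible set of size at most $N_\varepsilon-1$.*

(b) *$N_\varepsilon-1-\log N_\varepsilon\le\Phi_\varepsilon\le N_\varepsilon$.*

(c) *If $s\in[d]$ and $\Phi_\varepsilon\le d-s-\log d$, then $N_\varepsilon\le d-s+1$.*

Both of our bounds use the least-squares update. Given $\Sigma\succeq0$, a vector $x$ and $\nu\ge0$, put $u=\|x\|_\Sigma^2$. If $\nu+u>0$, an observation $r$ updates $(\theta,\Sigma)$ to

$$\theta^+=\theta+\frac{r-\langle\theta,x\rangle}{\nu+u}\,\Sigma x,\qquad \Sigma^+=\Sigma-\frac{\Sigma xx^\top\Sigma}{\nu+u}. \tag{3.2}$$

Let $P_j(\Sigma)$ be the product of the $j$ largest eigenvalues of $\Sigma$, and set $P_{d+1}=0$.

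**Lemma 3.4.** *Let $\|x\|\le1$, and let $\Sigma$ have eigenvalues $\gamma_i$ with orthonormal eigenvectors $v_i$. For every $I\subseteq[d]$ of size $j\ge1$,*

$$\Big(\prod_{i\in I}\gamma_i\Big)\frac{\nu+\sum_{i\notin I}\gamma_i\langle x,v_i\rangle^2}{\nu+u}\ \le\ P_j(\Sigma^+)\ \le\ \frac{\nu P_j(\Sigma)+P_{j+1}(\Sigma)}{\nu+u}.$$

All lemmas are proved in Appendix B.

## 4 Variance-Dependent Lower Bound with a Strong Adversary

### 4.1 Main Results

In the next theorem, $N_\varepsilon$ is the dimension cost of the levels that the team actually uses. These levels need not come from a fixed budget.

**Theorem 4.1.** *Let $d\ge2$, $K\ge1$ and $\varepsilon\in(0,1/2]$, and fix a team. Each statement below holds on some instance with noise $\mathcal N(0,\sigma_k^2)$. In (b) and (c), $s$ is any integer with $8\le s\le d$.*

(a) *If the team always satisfies $N_\varepsilon\le d$, then $\mathbb E[\mathrm{Regret}(K)]\ge cK\varepsilon/(d\sqrt b)$.*

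(b) *If the team always satisfies $N_\varepsilon\le d-s+1$, then $\mathbb E[\mathrm{Regret}(K)]\ge csK\varepsilon/d$.*

(c) *With no restriction on the team,*

$$\mathbb P\big(N_\varepsilon\le d-s+1\ \text{ and }\ \mathrm{Regret}(K)<csK\varepsilon/d\big)\le5e^{-s/128}.$$

A budget containing $d$ zeros has $N_\varepsilon>d$ for all $\varepsilon$, in agreement with Theorem 1.2. The conclusion changes if the zeros are replaced by small positive numbers.

**Corollary 4.2.** *Let $a\ge1$, $d\ge200a\log d$ and $K\ge d^8$. Suppose the budget has at most $(1+\frac1{10a})d$ levels equal to $K^{-a}$, and all other levels equal to $1$. Then*

$$\mathcal R(\boldsymbol\sigma)\ge c\,a^{-3/2}\,d\sqrt{K\log K}.$$

**Remark 4.3** (Fixed decision sets). Corollary 4.2 cannot be proved with a fixed decision set. Such a set contains at most $d$ actions that express every action with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). A team with $d$ levels equal to $K^{-a}$ can measure these actions and then act greedily. Its expected regret is at most $2d+2dK^{1-a}\le4d$.

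**Remark 4.4** (Harmonic mean). Theorem 4.1 contains a harmonic-mean bound. Suppose $d\ge32$ and $8d^2\le H<\infty$, and take $\varepsilon^2=d^2\log(H/d^2)/(4H)$. Then $\Phi_\varepsilon\le\varepsilon^2H/(db)\le d/2$. Lemma 3.3(c) and Theorem 4.1(b) with $s=\lceil d/4\rceil$ give

$$\mathcal R(\boldsymbol\sigma)\ge c\,dK\sqrt{\log(H/d^2)/H}.$$

For unit variances, this has the order obtained by Li et al. (2019). In the setting of Corollary 4.2 it can be polynomially weaker than the truth.

### 4.2 Proof of Theorem 4.1

We treat part (a) as the case $s=1$. Set

$$\alpha=\frac{\varepsilon^2}{1000},\qquad \eta=\begin{cases}1/(32bd),&s=1,\\ s/(64d),&s\ge8.\end{cases}$$

In both cases $\eta\le1/16$.

**The prior.** Draw $\mu\sim\mathcal N(\theta_1,10^{-4}\Sigma_1/d)$, where

$$\theta_1=e_d/2,\qquad \Sigma_1=\mathrm{diag}(1,\dots,1,1/10).$$

The environment updates $(\theta_k,\Sigma_k)$ by (3.2) with $\nu_k=10^4d\sigma_k^2$. Given the history and the team's randomness, $\mu$ then has law $\mathcal N(\theta_k,10^{-4}\Sigma_k/d)$. We restrict to $\|\mu\|\le1$ at the end.

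**The decision sets.** Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $\Sigma_k$, with orthonormal eigenvectors $v_i$. Let $p=p_k$ be the number of eigenvalues that are at least $\alpha$. Since $\Sigma_{k+1}\preceq\Sigma_k\preceq I$, the sequence $p_k$ is nonincreasing, and $p_1=d$.

If $p=0$, the environment presents $\{0\}$ and makes no update. Otherwise it presents $\mathcal D_k=z_k+\mathcal W_k$, where

$$z_k=\frac12\sqrt{\frac{\alpha}{\gamma_p}}\,v_p+\frac12v_{p+1},\qquad \mathcal W_k=\Big\{w:\ \langle w,\theta_k\rangle=0,\ \|w\|\le\frac14,\ \|w\|_{\Sigma_k}^2\le\eta\alpha\Big\},$$

and $v_{d+1}=0$. This set lies in the unit ball because $1/\sqrt2+1/4<1$. It is a function of the history alone. The term $v_{p+1}/2$ is the mask.

**Lemma 4.5.** *Suppose $p_k\ge1$. For every choice of $\sigma_k$ and $x_k\in\mathcal D_k$, with $\ell=\ell(\sigma_k)$:*

(i) *$P_j(\Sigma_{k+1})\ge e^{-\ell}P_j(\Sigma_k)$ for all $j\in[d]$.*

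(ii) *$P_j(\Sigma_{k+1})\ge e^{-16\eta\min\{1,\ell\}}P_j(\Sigma_k)$ for $1\le j<p_k$.*

(iii) *$P_j(\Sigma_{k+1})\ge e^{b}P_{j+1}(\Sigma_k)$ for $p_k\le j<d$.*

Inequality (iii) is the effect of the mask, and it holds even in a noiseless round. One decision set guarantees all three inequalities, so the environment does not need to anticipate $\sigma_k$.

Call a subspace $E$ *uncertain in round $k$* if $E\perp\theta_k$ and $\|w\|_{\Sigma_k}^2\ge\alpha\|w\|^2$ for all $w\in E$.

**Lemma 4.6.** *On every trajectory with $N_\varepsilon\le d-s+1$, the following hold in every round $k$.*

(a) *If $s\ge8$, there is an uncertain subspace of dimension at least $s/4$.*

(b) *If $s=1$ and $\|\theta_k-\theta_1\|\le1/10$, there is an uncertain subspace of dimension one.*

*Proof of Theorem 4.1.* Put $\Delta=\frac1{100}\sqrt{\eta\alpha/d}$. Condition on the history and the team's randomness, and suppose that round $k$ has an uncertain subspace $E$ of dimension $n\ge1$.

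Since $\eta\le1/16$, the set $\mathcal W_k$ contains $\{w\in E:\|w\|_{\Sigma_k}^2\le\eta\alpha\}$. Write $x_k=z_k+w_k$. Expanding in a $\Sigma_k$-orthonormal basis of $E$ gives

$$\mathrm{reg}_k\ge\Delta\|g\|-\langle w_k,\mu-\theta_k\rangle, \tag{4.1}$$

where $g\sim\mathcal N(0,I_n)$ is a linear function of $\mu-\theta_k$. The last inner product is a centered Gaussian with standard deviation at most $\Delta$. The Chernoff bound for a chi-squared variable gives

$$\mathbb P(\|g\|\le\sqrt n/2)\le(e^{3/4}/4)^{n/2}\le e^{-0.3n}\le3/4. \tag{4.2}$$

Negating $\mu-\theta_k$ preserves its law and $\|g\|$, and negates the inner product in (4.1). Hence $\mathrm{reg}_k\ge\Delta\sqrt n/2$ with conditional probability at least $1/8$.

*Parts (a) and (b).* By Jensen's inequality,

$$\mathbb E\|\theta_k-\theta_1\|^2\le\mathbb E\|\mu-\theta_1\|^2\le10^{-4}.$$

Markov's inequality gives $\mathbb P(\|\theta_k-\theta_1\|>1/10)\le0.01$ and $\mathbb P(\|\mu\|>1)\le0.0004$. By Lemma 4.6, for every $k$,

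$$\mathbb P\big(\mathrm{reg}_k\ge\Delta\sqrt s/4,\ \|\mu\|\le1\big)\ge\frac{0.99}8-0.0004>0.12. \tag{4.3}$$

Summing over $k$ shows that some $\mu$ in the unit ball has expected regret at least $0.03K\Delta\sqrt s$. Substituting the two values of $\eta$ proves (a) and (b).

*Part (c).* Call round $k$ *lucky* if it has an uncertain subspace of dimension at least $s/4$ and $\mathrm{reg}_k<\Delta\sqrt s/8$. By (4.1), (4.2) and the Gaussian tail bound, a round is lucky with probability at most

$$e^{-0.3s/4}+e^{-s/128}\le2e^{-s/128}.$$

By Markov's inequality, more than $K/2$ rounds are lucky with probability at most $4e^{-s/128}$. Outside this event, $N_\varepsilon\le d-s+1$ implies $\mathrm{Regret}(K)\ge K\Delta\sqrt s/16$, by Lemma 4.6. Conditioning the prior on $\|\mu\|\le1$ multiplies the failure probability by less than $5/4$. Some $\mu$ in the unit ball therefore satisfies (c). ∎

**Remark 4.7** (Bounded noise). He and Gu (2025) assume bounded noise. Parts (a) and (b) hold with $|\xi_k|\le\sigma_k$, at the cost of a factor $R=\sqrt{2\log(200K)}$. To see this, clip each Gaussian noise variable at $\pm R\sigma_k$. The clipped and unclipped runs coincide with probability at least $0.99$, so (4.3) holds with $0.11$ in place of $0.12$. Then divide $\mu$ and the noise by $R$.

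## 5 Matching Upper Bound and Minimax Regret

### 5.1 Main Results

The condition $N_\varepsilon\le d$ is the exact point at which the lower bound stops.

**Theorem 5.1.** *If a budget satisfies $N_\varepsilon>d$, there is a team using this budget such that, on every instance,*

$$\mathbb E[\mathrm{Regret}(K)]\le12K\varepsilon\sqrt b+8db.$$

Theorems 4.1 and 5.1 combine to give the characterization.

**Theorem 5.2.** *Let $2\le d\le K$ and $L=1+\log(1+\sigma_{(1)}^{-2})$, with $L=\infty$ if $\sigma_{(1)}=0$. For every budget,*

$$c\left(d+\frac{K\varepsilon_*}{\min\{d,\,L\log d\}\sqrt{\log K}}\right)\le\mathcal R(\boldsymbol\sigma)\le C\Big(d\log K+K\varepsilon_*\sqrt{\log K}\Big).$$

*If $d\ge32L\log d$, then also $\bar\varepsilon/2\le\varepsilon_*\le\bar\varepsilon$.*

**Corollary 5.3.** *Let $2\le d\le m\le K/2$. Suppose the budget has $m$ levels equal to $\sigma\in[0,1]$ and $K-m$ levels equal to $1$. Up to factors polynomial in $m$ and $\log K$, uniformly in $\sigma$, the minimax regret is*

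$$1+\min\Big\{\sqrt K,\ K\sigma^{\,1-\frac d{m+1}}\Big\}.$$

Theorem 5.2 and both corollaries are proved in Appendix A.

**Remark 5.4.** Fix $d$. When $m=d$, as in Theorem 1.2, the rate in Corollary 5.3 falls below $\sqrt K$ only for $\sigma<K^{-(d+1)/2}$. When $m=2d-1$ and $\sigma=K^{-3/2}$, the minimax regret is $\tilde\Theta(K^{1/4})$. For the same budget, the total-variance rate is $\sqrt K$ and the harmonic-mean rate is $O(1)$.

### 5.2 Proof of Theorem 5.1

We may assume that all levels are positive. Indeed, the team can treat a zero as a positive level that is below all other positive levels and has load greater than $b(K+1)$. Such a position belongs to every feasible set, so $N_\varepsilon$ is unchanged.

Start from $\theta_1=0$ and $\Sigma_1=I$, and set $\lambda=\sqrt b/(4\varepsilon)$. In round $k$, the team acts as follows.

1. Compute $x_k\in\arg\max_{x\in\mathcal D_k}\{\langle\theta_k,x\rangle+\lambda\|x\|_{\Sigma_k}^2\}$ and $u_k=\|x_k\|_{\Sigma_k}^2$.
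2. If $u_k\ge4\varepsilon^2$, use the smallest remaining level, play $x_k$, and update by (3.2) with $\nu_k=d\sigma_k^2$. Call this round a *query*.
3. Otherwise, use the largest remaining level, play $x_k$, and make no update.

The $i$-th query uses $\sigma_{(i)}$. Call a query *heavy* if $u_k>\nu_k$. Put $h_k=u_k/(\nu_k+u_k)$ in query rounds and $h_k=0$ in all other rounds.

**Lemma 5.5.** *On every trajectory,*

$$\sum_{k=1}^Kh_k\le2db\qquad\text{and}\qquad\sum_{k\text{ not a heavy query}}u_k\le12K\varepsilon^2.$$

*Proof of Theorem 5.1.* Let $Q_k=\|\theta_k-\mu\|^2_{\Sigma_k^{-1}}$. In a query round,

$$\Sigma_{k+1}^{-1}(\theta_{k+1}-\mu)=\Sigma_k^{-1}(\theta_k-\mu)+x_k\xi_k/\nu_k .$$

Take squared $\Sigma_{k+1}$-norms and average over $\xi_k$. The cross term vanishes. Since $\Sigma_{k+1}\preceq\Sigma_k$ and $\|x_k\|_{\Sigma_{k+1}}^2=\nu_kh_k$, the conditional expectation of $Q_{k+1}$ is at most $Q_k+h_k/d$. Lemma 5.5 then gives

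$$\mathbb E[Q_k]\le1+2b\le3b.$$

For every $x$, we have $|\langle\theta_k-\mu,x\rangle|\le Q_k/(4\lambda)+\lambda\|x\|_{\Sigma_k}^2$. Apply this to an optimal action and to $x_k$. The choice of $x_k$ yields

$$\mathrm{reg}_k\le Q_k/(2\lambda)+2\lambda u_k .$$

A heavy query has $h_k>1/2$, so there are at most $4db$ heavy queries. Each has regret at most $2$. Using the last display in all other rounds,

$$\mathbb E[\mathrm{Regret}(K)]\le8db+\frac{3bK}{2\lambda}+24\lambda K\varepsilon^2=8db+12K\varepsilon\sqrt b.\qquad\blacksquare$$

## 6 Conclusion and Future Work

Against a strong adversary, the minimax regret is governed by the number of dimensions the environment needs to absorb the available measurements. A noiseless round costs one dimension. A round with positive noise costs about $\ell/(\ell+b)$ of a dimension.

Two questions remain open. First, when $d$ is large and some levels are zero or exponentially small in $d$, the bounds in Theorem 5.2 can differ by a factor of order $d\log K$. Second, our hard decision sets depend on the history, and we have not determined the rate for decision sets chosen in advance.

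## Appendix A Proof of Theorem 5.2 and the Corollaries

### A.1 Proof of Theorem 5.2

**Upper bound.** If $\varepsilon_*\ge1/4$, use $\mathrm{Regret}(K)\le2K$. Otherwise apply Theorem 5.1 with $\varepsilon=\max\{2\varepsilon_*,1/K\}$. This value satisfies $N_\varepsilon>d$ and $b\le2\log K$.

**The term $d$.** Apply Theorem 4.1 to the first $n=\lfloor d/2\rfloor$ rounds with $\varepsilon=1/2$. Any $n$ levels have dimension cost at most $n+1$. For $d\ge16$, part (b) with $s=d-n$ gives regret $\Omega(d)$. For $d<16$, part (a) gives regret $\Omega(1)$.

**The term $K\varepsilon_*$.** If $\varepsilon_*\le2/K$, this term is covered by the previous one. Otherwise, Theorem 4.1(a) with $\varepsilon=\varepsilon_*/2$ gives

$$\mathcal R(\boldsymbol\sigma)\ge cK\varepsilon_*/(d\sqrt{\log K}).$$

This proves the lower bound when $d<32L\log d$.

Now let $d\ge32L\log d$. All levels are then positive, so $\bar\varepsilon>0$ and, by continuity, $\Phi_{\bar\varepsilon}\le d$. Consider one summand of $\Phi_\varepsilon$, and write $y=\varepsilon^2/(d\sigma^2)$ and $\ell=\log(1+y)\le L-1$.

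Halving $\varepsilon$ increases the denominator $\ell+b=\log(\varepsilon^{-2}+1/(d\sigma^2))$. It decreases the numerator by

$$\log(1+y)-\log(1+y/4)\ge\frac{3y}{4(1+y)}=\frac34(1-e^{-\ell})\ge\frac{3\ell}{4(1+\ell)}\ge\frac{3\ell}{4L}.$$

With $s=\lceil d/(2L)\rceil\ge8$, it follows that

$$\Phi_{\bar\varepsilon/2}\le d-\frac{3d}{4L}\le d-s-\log d.$$

Lemma 3.3(c) gives $N_{\bar\varepsilon/2}\le d-s+1$, so $\varepsilon_*\ge\bar\varepsilon/2$. Lemma 3.3(b) gives $\varepsilon_*\le\bar\varepsilon$. Finally, Theorem 4.1(b) gives $\mathcal R(\boldsymbol\sigma)\ge cK\bar\varepsilon/L\ge cK\varepsilon_*/L$. ∎

### A.2 Proof of Corollary 4.2

Take $\varepsilon=\frac d{10}\sqrt{\log K/(aK)}$. Since $K\ge d^8$, we have $\varepsilon^2\le K^{-1/2}$ and $b\ge\frac12\log K$.

A level $K^{-a}$ has load at most $2a\log K$, so it contributes at most $1-1/(5a)$ to $\Phi_\varepsilon$. The unit levels together contribute at most $K\varepsilon^2/(db)\le d/(50a)$. Thus

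$$\Phi_\varepsilon\le\Big(1+\frac1{10a}\Big)\Big(1-\frac1{5a}\Big)d+\frac d{50a}\le d-\frac{0.08\,d}{a}.$$

Let $s=\lceil d/(20a)\rceil$. The assumption on $d$ gives $s\ge8$ and $s+\log d\le0.08d/a$. Lemma 3.3(c) and Theorem 4.1(b) complete the proof. ∎

### A.3 Proof of Corollary 5.3

Put $\rho=1-d/(m+1)$. By Theorem 5.2, it suffices to show

$$\frac{\min\{K^{-1/2},\sigma^\rho\}}{2\sqrt m}\le\varepsilon_*\le\min\Big\{3d\sqrt{\frac{\log K}K},\ \sqrt d\,\sigma^\rho\Big\}. \tag{A.1}$$

If $\sigma=0$, then $N_\varepsilon>d$ for all $\varepsilon$, and (A.1) holds. Assume $\sigma>0$.

Suppose $N_\varepsilon\le d$. Taking $i=1$ in (3.1) gives

$$(m-d+1)\ell(\sigma)\le db,\qquad (K-d+1)\ell(1)\le db.$$

Since $\ell(\sigma)\ge\log(1/(d\sigma^2))-b$, the first inequality implies $\varepsilon\le(\sqrt d\,\sigma)^\rho$. Since $\ell(1)\ge\varepsilon^2/(2d)$, the second implies $K\varepsilon^2\le4d^2b$. Either $\varepsilon<1/K$ or $b\le2\log K$, and the upper bound in (A.1) follows.

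Conversely, let $\varepsilon$ be the left side of (A.1), and take $T=[m-d+2,m]$, which has size $d-1$. The last $K-m$ loads sum to at most $K\varepsilon^2/d\le1$. This verifies (3.1) for $i\ge m-d+2$.

Among the remaining constraints, the one with $i=1$ is the strongest. We have $1+\varepsilon^2/(d\sigma^2)\le\sigma^{2\rho-2}(1+\frac1{4m})$, so

$$(m-d+1)\ell(\sigma)+1\le2d\rho\log\frac1\sigma+\frac54\le2d\rho\log\frac1\sigma+d\log(4m)\le db.$$

Hence $T$ is feasible and $\varepsilon_*\ge\varepsilon$. ∎

## Appendix B Proof of Key Lemmas

### B.1 Proof of Lemma 3.3

**(a)** The sorted loads are nonincreasing. Every ordering can be reached from this one by swapping adjacent entries with $\ell_t\ge\ell_{t+1}$. Let $T$ be feasible before such a swap.

- If both positions belong to $T$, no constraint changes.
- If neither belongs to $T$, only the constraint at $t+1$ changes. It follows from the constraint at $t$, which has the same right side.
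- If exactly one belongs to $T$, let the new set contain $t+1$ and omit $t$. The larger load is now waived, so the constraints at $i\le t$ still hold. The constraint at $t+1$ follows from the one at $t+2$, or is trivial if $t+1$ is the last position. Later constraints do not change.

Thus every ordering has a feasible set of the same size.

It remains to delete the last position $n$ of a list. If $n\notin T$, keep $T$. If $T=[n]$, use $[n-1]$. Otherwise, replace $n$ in $T$ by the largest $t\notin T$. Constraints at $i\le t$ keep their right sides and lose one load. Constraints at $i>t$ have left side zero. Repeating this step covers every prefix.

**(b)** Infinite loads come first in the sorted list, and each adds exactly one to both $N_\varepsilon$ and $\Phi_\varepsilon$. We may therefore assume that there are $n$ loads, all finite.

Reverse the indices, so that $\ell_1\le\dots\le\ell_n$. Put $\tau_0=b$, $\tau_t=b+\ell_t$ and $\tau_{n+1}=\infty$. For $T\subseteq[n]$, define

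$$\beta_0=b,\qquad\beta_t=\beta_{t-1}-\ell_t+\tau_t\mathbf 1\{t\in T\}.$$

Feasibility says exactly that every $\beta_t$ is nonnegative. Summation by parts gives

$$1+|T|-\Phi_\varepsilon=1+\sum_{t=1}^n\frac{\beta_t-\beta_{t-1}}{\tau_t}=\sum_{t=0}^n\beta_t\int_{\tau_t}^{\tau_{t+1}}\frac{\mathrm d\tau}{\tau^2}. \tag{B.1}$$

The right side is nonnegative for feasible $T$, so $\Phi_\varepsilon\le N_\varepsilon$.

For the other inequality, build $T$ greedily by including $t$ exactly when $\ell_t>\beta_{t-1}$. Induction gives $0\le\beta_t\le\tau_t$. Also $\beta_t\le bM$, where $M=1+|T|$. By (B.1),

$$M-\Phi_\varepsilon\le\int_b^\infty\frac{\min\{\tau,bM\}}{\tau^2}\,\mathrm d\tau=1+\log M.$$

The claim follows because $N_\varepsilon\le M$ and $x-\log x$ is increasing on $[1,\infty)$.

**(c)** If $N_\varepsilon\ge d-s+2$, then (b) gives $\Phi_\varepsilon\ge d-s+1-\log(d+1)>d-s-\log d$. ∎

### B.2 Proof of Lemma 3.4

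For a $d\times j$ matrix $U$, compute the determinant of

$$\begin{pmatrix}U^\top\Sigma U&U^\top\Sigma x\\ x^\top\Sigma U&u+\nu\end{pmatrix}$$

in two ways: by a Schur complement, and by linearity in the last column. This gives

$$(\nu+u)\det(U^\top\Sigma^+U)=\nu\det(U^\top\Sigma U)+\det\big([U,x]^\top\Sigma[U,x]\big).$$

Recall that $P_j(\Sigma)$ is the maximum of $\det(U^\top\Sigma U)$ over matrices with $U^\top U=I_j$.

The last determinant is unchanged when $x$ is replaced by its component orthogonal to the columns of $U$. That component has norm at most one, so for orthonormal $U$ the determinant is at most $P_{j+1}(\Sigma)$. Maximizing over $U$ proves the upper bound.

For the lower bound, let the columns of $U$ be $(v_i)_{i\in I}$. The last determinant then equals $\big(\prod_{i\in I}\gamma_i\big)\sum_{i\notin I}\gamma_i\langle x,v_i\rangle^2$. ∎

### B.3 Proof of Lemma 4.5

Drop the index $k$ and write $x=z+w$. We have $\|z\|_\Sigma^2\le\alpha/2$, $\|w\|_\Sigma^2\le\eta\alpha\le\alpha/16$ and $\|w\|\le1/4$. Therefore

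$$u\le\alpha,\qquad\gamma_p\langle x,v_p\rangle^2\ge\frac\alpha{16},\qquad\sum_{i<p}\gamma_i\langle x,v_i\rangle^2\le\eta\alpha .$$

If $p<d$, we also have $\langle x,v_{p+1}\rangle^2\ge1/16$. Each part now follows from the lower bound in Lemma 3.4.

**(i)** Take $I=[j]$. The factor multiplying $P_j(\Sigma)$ is at least

$$\frac{\nu}{\nu+u}\ge\frac{d\sigma^2}{d\sigma^2+\varepsilon^2}=e^{-\ell}.$$

**(ii)** Take $I=[j]$ with $j<p$. The reciprocal of the factor is at most

$$1+\frac{\eta\alpha}{\nu+\alpha/16}\le1+\frac{16\eta\,\varepsilon^2}{d\sigma^2+\varepsilon^2}=1+16\eta(1-e^{-\ell})\le e^{16\eta\min\{1,\ell\}}.$$

**(iii)** Take $I=[j+1]\setminus\{p+1\}$. Since $\gamma_{p+1}<\alpha$,

$$P_j(\Sigma^+)\ge\Big(\prod_{i\in I}\gamma_i\Big)\frac{\nu+\gamma_{p+1}/16}{\nu+\alpha}\ge\Big(\prod_{i\in I}\gamma_i\Big)\frac{\gamma_{p+1}}{16\alpha}=\frac{P_{j+1}(\Sigma)}{16\alpha}\ge e^bP_{j+1}(\Sigma).\qquad\blacksquare$$

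### B.4 Proof of Lemma 4.6

Here $\ell_t=\ell(\sigma_t)$ denotes the loads in the order of play. We have $\min\{1,\ell\}\le2b\ell/(\ell+b)$ and $\Phi_\varepsilon\le N_\varepsilon\le d$. Hence the exponents in Lemma 4.5(ii) sum to at most

$$J:=32\eta bd=\begin{cases}1,&s=1,\\ sb/2,&s\ge8.\end{cases}$$

**Step 1: the largest eigenvalues stay large.** Suppose $0\le n<K$ and $p_t\ge1$ for all $t\le n$. We claim that

$$P_s(\Sigma_{n+1})\ge\varepsilon^2e^{-J}/10. \tag{B.2}$$

By Lemma 3.3(a), the list $(\ell_1,\dots,\ell_n)$ has a feasible set $T$ with $|T|\le d-s$. Start with $j=s$ and go through $t=n,n-1,\dots,1$, bounding $P_j(\Sigma_{t+1})$ from below at each step.

- If $j\ge p_t$ and $t\notin T$, apply Lemma 4.5(i).
- If $j\ge p_t$ and $t\in T$, apply Lemma 4.5(iii) and increase $j$ by one. This is allowed because $s+|T|\le d$.
- If $j<p_t$, apply Lemma 4.5(ii).

Once the third case occurs, it occurs at all earlier times, because $p_t$ is nonincreasing in $t$. The first two cases therefore occupy a possibly empty suffix $[i,n]$. For the final value of $j$, feasibility gives

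$$P_s(\Sigma_{n+1})\ge\exp\Big(b\,|T\cap[i,n]|-\sum_{t\in[i,n]\setminus T}\ell_t-J\Big)P_j(\Sigma_1)\ge\frac{e^{-b-J}}{10}.$$

This proves (B.2).

**Step 2: the case $s\ge8$.** Suppose $q$ of the $s$ largest eigenvalues of $\Sigma_{n+1}$ are below $\alpha$. All eigenvalues are at most one, so (B.2) gives $\alpha^q\ge\alpha e^{-sb/2}$. Since $\log(1/\alpha)\ge b$, we get $q\le1+s/2$.

Thus $p_{n+1}\ge s/2-1\ge1$, and by induction this bound holds in every round. Intersecting the span of the first $p_k$ eigenvectors with $\theta_k^\perp$ gives an uncertain subspace of dimension at least $s/2-2\ge s/4$.

**Step 3: the case $s=1$.** By (B.2) and induction, the largest eigenvalue of every $\Sigma_k$ is at least $\varepsilon^2/(10e)\ge25\alpha$. If $p_k\ge2$, the intersection used in Step 2 suffices.

Suppose $p_k=1$, and let $t\le k$ be the first round with $p_t<d$. In all earlier rounds, Lemma 4.5(ii) applies with $j=d-1$, so $P_{d-1}(\Sigma_t)\ge1/e$. Each of the $d-1$ largest eigenvalues of $\Sigma_t$ is therefore at least $1/e$.

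Let $y$ be the remaining unit eigenvector of $\Sigma_t$. Then $\|y\|_{\Sigma_k}^2\le\|y\|_{\Sigma_t}^2<\alpha$, and

$$\frac1{10}\ge e_d^\top\Sigma_te_d\ge\frac{1-\langle y,e_d\rangle^2}{e}.$$

Hence $|\langle y,e_d\rangle|\ge0.85$. The assumption $\|\theta_k-e_d/2\|\le1/10$ now gives $|\langle y,\theta_k\rangle|\ge0.3$ and $\|\theta_k\|\le0.6$.

Let $v_1$ be a top unit eigenvector of $\Sigma_k$, and put

$$w=v_1-\frac{\langle v_1,\theta_k\rangle}{\langle y,\theta_k\rangle}\,y .$$

The coefficient of $y$ is at most $2$ in absolute value. Thus $w\perp\theta_k$, $\|w\|\le3$ and $\|w\|_{\Sigma_k}\ge5\sqrt\alpha-2\sqrt\alpha=3\sqrt\alpha$. The line spanned by $w$ is uncertain. ∎

### B.5 Proof of Lemma 5.5

**The first bound.** For $\gamma\ge0$, we have $\gamma^2/(\varepsilon^2+\gamma)\ge\gamma-\varepsilon^2$. In a query round, the matrix determinant lemma therefore gives

$$\frac{\det(\varepsilon^2I+\Sigma_{k+1})}{\det(\varepsilon^2I+\Sigma_k)}=1-\frac{x_k^\top\Sigma_k(\varepsilon^2I+\Sigma_k)^{-1}\Sigma_kx_k}{\nu_k+u_k}\le1-\frac{u_k-\varepsilon^2}{\nu_k+u_k}\le e^{-3h_k/4}.$$

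The determinant starts at $(1+\varepsilon^2)^d$ and never falls below $\varepsilon^{2d}$. Hence $\sum_kh_k\le\frac43d\log(1+\varepsilon^{-2})\le2db$.

**The second bound.** In terms of $\Sigma^{-1}$, a query adds $x_kx_k^\top/\nu_k$. Split each query that is not heavy into $n_k=\lfloor u_k/(4\varepsilon^2)\rfloor\ge1$ updates, each with vector $x_k/\sqrt{n_k}$ and parameter $\nu_k$. Their composition is the original update.

Every intermediate covariance matrix dominates $\Sigma_{k+1}$, and

$$\|x_k\|_{\Sigma_{k+1}}^2=\frac{\nu_ku_k}{\nu_k+u_k}\ge\frac{u_k}2.$$

So each of the smaller updates has $u\ge u_k/(2n_k)\ge2\varepsilon^2$. Keep each heavy query as a single update.

We obtain a chain $\Sigma^{(1)}=I,\Sigma^{(2)},\dots$ in which every update has $\|x\|\le1$ and $u\ge2\varepsilon^2$. For $t\le K$, the $t$-th update comes from one of the first $t$ queries, so its parameter satisfies $\nu\le d\sigma_{(t)}^2$.

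We claim that the chain has at most $K$ updates. If it had more, then $P_1(\Sigma^{(K+1)})\ge2\varepsilon^2>e^{-b}$. Put $\ell_t=\ell(\sigma_{(t)})$. For $t\le K$, the upper bound in Lemma 3.4 gives

$$P_j(\Sigma^{(t+1)})\le\frac{\nu P_j(\Sigma^{(t)})+P_{j+1}(\Sigma^{(t)})}{(\nu+\varepsilon^2)+\varepsilon^2}\le\max\Big\{e^{-\ell_t}P_j(\Sigma^{(t)}),\ e^bP_{j+1}(\Sigma^{(t)})\Big\}.$$

Start with $j=1$ and apply this for $t=K,\dots,1$. Whenever the second term is strictly larger, put $t$ in $T$ and increase $j$ by one. Since $P_{d+1}=0$, we have $1+|T|\le d$. Since every $P_j$ is at most one, stopping after any step $t=i$ gives

$$e^{-b}\le\exp\Big(b\,|T\cap[i,K]|-\sum_{t\in[i,K]\setminus T}\ell_t\Big).$$

Thus $T$ is feasible and $N_\varepsilon\le d$, contrary to the assumption of Theorem 5.1.

It follows that $\sum_kn_k\le K$. Since $u_k\le8\varepsilon^2n_k$, the queries that are not heavy contribute at most $8K\varepsilon^2$. The rounds that are not queries contribute at most $4K\varepsilon^2$. ∎
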